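\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1}\quad}{\hfill$\Box$\par\medskip}

\begin{document}
\title{\textbf{Additive Common Noise in Non-Convex Mean Field Control: Restoration of Uniqueness and Persistence of Shocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field control problems on the torus with a quadratic control cost, an additive common noise, and smooth costs that may depend non-convexly on the whole distribution. For large noise we compare with the noise-free problem whose costs are averaged over translations. If its value function is sufficiently regular, a large noise makes the optimal control unique from every initial law, and the $N$-particle values converge at the rate $1/N$. If instead it has a shock formed by two translation invariant classical solutions, then for every large intensity there is an initial condition at which the value function is not differentiable and the optimal law is not unique. The same argument gives an open set of smooth costs for which no intensity of the noise restores uniqueness. For small noise, a shock formed by two classical solutions disappears asymptotically where they move the mean differently in the directions of the noise. It survives near every point at which their difference has a strict local extremum along these directions.
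\end{abstract}

\textbf{2020 AMS Mathematics subject classification:} 49N80, 49L12, 93E20.

\textbf{Keywords:} Mean field control, common noise, Hamilton-Jacobi equation, restoration of uniqueness, shocks, $N$-particle systems.

\section{Introduction}

We consider a population on the torus $\T^d=\R^d/\mathbb Z^d$ with dynamics
\begin{equation}\label{state}
x(s)=\xi+\int_t^s u(r)\dd r+\sigma\big(W(s)-W(t)\big)+\sigma_0\big(W^0(s)-W^0(t)\big)
\end{equation}
and cost functional
\begin{equation}\label{cost}
J(t,\xi;u)=\E\Big[\int_t^T\Big(\frac12|u(s)|^2+F(s,\mu_s)\Big)\dd s+G(\mu_T)\Big].
\end{equation}
Here $\sigma,\sigma_0\ge0$, and the idiosyncratic noise $W$ is a $d$-dimensional Brownian motion. The common noise $W^0$ is an independent Brownian motion in $\cZ=\R^k\times\{0\}$, where $1\le k\le d$, and $\mu_s$ is the conditional law of $x(s)$ given $W^0$. The costs $F$ and $G$ are smooth, and no convexity is assumed. The value function $V(t,\mu)=\inf_uJ(t,\xi;u)$, where $\xi\sim\mu$, is associated with the Hamilton-Jacobi equation
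\begin{equation}\label{HJ}
\partial_tV+\frac{\sigma^2}2\int\mathrm{div}_xD_\mu V\dd\mu+\frac{\sigma_0^2}2\Delta_\cZ V-\frac12\int|D_\mu V|^2\dd\mu+F=0,\qquad V(T,\cdot)=G.
\end{equation}
We write $\tau_z\mu$ for the translate of $\mu$ by $z$, and $\Delta_\cZ V$ for the Laplacian of $\cZ\ni z\mapsto V(t,\tau_z\mu)$ at $z=0$. The common noise thus diffuses in only $k$ of the infinitely many directions of the space of measures.

For convex data, equations of this type have global classical solutions \cite{CDLL,CD,GM}. For non-convex data and $\sigma_0=0<\sigma$, the value function is regular on an open dense set \cite{CS,CJMS}, but optimal controls need not be unique elsewhere. Uniqueness can be restored by an infinite-dimensional common noise \cite{Del}, or by a Wright--Fisher noise on a finite state space \cite{BCCD}. The additive noise in \eqref{state} restores it in linear-quadratic games \cite{FT,LMWZ0}. Related regularization results concern uncontrolled equations interacting through a conditional expectation \cite{CJ}, and games with a major player under monotonicity conditions and a large volatility \cite{Mey}.

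Our starting point is the work of Li, Mou, Wu and Zhou \cite{LMWZ}. They obtain a unique optimal control, a classical solution and the rate $1/N$ for linear-quadratic control problems that depend non-convexly on the conditional mean. Their formula for $D_\mu V$ shows that $V$ is a multiple of the variance plus a function of time and the mean. The noise therefore acts non-degenerately on the only non-convex variable. We ask what it does when the non-convexity involves the whole law.

Translation invariant costs do not feel the noise, so uniqueness cannot be restored for all data. This obstruction, however, looks fragile. Once the symmetry is broken, the noise pushes the state across the shock and can replace it by a viscous layer. One could hope that uniqueness is restored for a dense set of smooth costs, or for all asymmetric costs when $\sigma_0$ is large. Both hopes turn out to be false, and we give conditions under which the noise succeeds and under which it fails.

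Let $\bar V$ be the value function of the noise-free problem with $F$ and $G$ averaged over translations in $\cZ$. By a \emph{shock} we mean a point near which a value function is the minimum of two classical solutions that agree there and have different gradients (Definition \ref{shock}).
\begin{itemize}
\item If $\bar V$ satisfies the regularity assumption (A2), then for large $\sigma_0$ the optimal control is unique from every initial law and is a Lipschitz feedback (Theorem \ref{restore}).
\item If $\bar V$ has a shock whose two branches are translation invariant, then for every large $\sigma_0$ there is an initial condition with two optimal laws, at which $V$ is not differentiable (Theorem \ref{large}).
\item There is an open set of smooth costs for which this happens for every $\sigma_0\geq0$ (Theorem \ref{open}).
\item As $\sigma_0\downarrow0$, the jump of the gradient near a shock of the noise-free problem tends to zero if the two branches give different velocities to the $\cZ$-component of the mean. It stays bounded below at nearby points if their difference has a strict local extremum along translations in $\cZ$ (Theorem \ref{small}).
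\end{itemize}

The first statement uses a corrector, as in the averaging of control problems \cite{AB}. The persistence results rest on a sliding argument, which is the main new ingredient. We slide a translation invariant barrier until it touches one of the two phases. The common noise cannot cross the barrier, so optimal trajectories starting just beyond it never change phase. The adjoint process is almost a martingale, so their initial velocity is that of the pure phase. This forces a discontinuity at the point of contact. A finite-dimensional relative of \eqref{HJ} is the Burgers equation with transverse viscosity, for which singularities were constructed in a symmetry class in \cite{CGM}. Our argument needs no symmetry of the perturbed problem.

The $N$-particle values converge at the rate $1/N$ when $V$ is smooth \cite{GPW}. For general non-convex costs with common noise, slower rates are proved in \cite{CDJS,CDJM,Mun}. We obtain $1/N$ under (A2) for large $\sigma_0$, with a constant independent of $\sigma_0$ (Theorem \ref{rate}).

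Some cases remain open. Our two hypotheses on $\bar V$ do not cover degenerate singularities. For small noise we do not treat critical points that are not strict extrema, such as saddles when $k\ge2$. In the favorable small noise case we prove that the jump tends to zero, not that it vanishes for fixed $\sigma_0$.

Section 2 treats uniqueness for large noise, Section 3 the persistence of shocks, and Section 4 the $N$-particle systems. The barrier is constructed in the Appendix.

\subsection{$N$-particle systems}

Let $\cP$ be the compact space of probability measures on $\T^d$, with the distance $W_1$. Functions on $\T^d$ are identified with periodic functions. We write $D_\mu=\nabla_x\frac{\delta}{\delta\mu}$ for the Lions derivative \cite{CDLL,CD}.

\medskip\noindent\textbf{(A1).} $F:[0,T]\times\cP\to\R$ and $G:\cP\to\R$ have continuous derivatives of all orders in $t$, $\mu$ and the spatial variables.\medskip

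We denote by $\Lambda$ a bound for $D_\mu$, $D_xD_\mu$ and $D^2_\mu$ of $F$ and $G$. Given independent Brownian motions $W_1,\dots,W_N$, the particles follow $\mathrm dx_i=u_i\dd s+\sigma\dd W_i+\sigma_0\dd W^0$ from $X=(x_1(t),\dots,x_N(t))$. Their empirical measure is $\mu^N_s$.

\medskip\noindent\textbf{Problem (LP).} Minimize, over square integrable controls adapted to all the noises,
\[
J^N(t,X;u)=\E\Big[\int_t^T\Big(\frac1{2N}\sum_i|u_i|^2+F(s,\mu_s^N)\Big)\dd s+G(\mu^N_T)\Big].
\]
Its value is $V^N(t,X)$.

\subsection{Mean field control}

We work on a product $\Omega^0\times\Omega^1$. The first factor carries $W^0$, and the second carries $W$ and an independent uniform variable. Integration over $\Omega^1$ is denoted by $\E^1$. For the problem starting at $t$, the $\sigma$-algebra $\cF_s$ is generated by the uniform variable and the increments of both noises on $[t,s]$. The $\sigma$-algebra $\cF^0_s$ is generated by those of $W^0$, and $\xi$ is $\cF_t$-measurable.

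\medskip\noindent\textbf{Problem (MF).} Minimize \eqref{cost} over square integrable $(\cF_s)$-progressive controls.\medskip

We use the standard facts that $V$ is continuous, depends on $\xi$ only through its law, and satisfies the dynamic programming principle \cite{DPT}. Along a minimizing sequence, the laws of $(\mu_s)_{t\le s\le T}$ on $C([t,T];\cP)$ are tight. Their limit points are called \emph{optimal laws}.

The averaged costs are
\[
\bar F(t,\mu)=\int_{\T^k}F(t,\tau_z\mu)\dd z,\qquad \bar G(\mu)=\int_{\T^k}G(\tau_z\mu)\dd z .
\]
Their value function $\bar V$ does not depend on $\sigma_0$. A \emph{classical solution of the noise-free equation} is a solution of the equation in \eqref{HJ} with $\sigma_0=0$ which is continuous together with its derivatives $\partial_t$, $D_\mu$ and $D_xD_\mu$.

\medskip\noindent\textbf{(A2).} $\bar V$ is a classical solution of the noise-free equation with data $(\bar F,\bar G)$. The field $\bar U=D_\mu\bar V$ has continuous derivatives of first order in $t$, and up to second order in $\mu$ and the spatial variables.

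\begin{definition}\label{shock}
The value function of a noise-free problem has a \emph{shock} at $(t_0,\mu_0)$, $t_0<T$, if it equals $\min(V^1,V^2)$ on a neighborhood $O$ of this point, where:
\begin{itemize}
\item $V^1$ and $V^2$ are classical solutions on $O$ of its noise-free equation;
\item at $(t_0,\mu_0)$ we have $V^1=V^2$, and $D_\mu V^1\ne D_\mu V^2$ in $L^2(\mu_0)$.
\end{itemize}
The shock is \emph{invariant} if $O$, $V^1$ and $V^2$ are invariant under $\tau_z$ for all $z\in\cZ$.
\end{definition}

Explicit shocks are given in Example \ref{exshock}.

\section{Solving Problem (MF) for large common noise}

\subsection{Stochastic Hamiltonian system}

Assume (A1). The adjoint process of a control $u$ is
\begin{equation}\label{adj}
p(s)=\E\Big[D_\mu G(\mu_T,x(T))+\int_s^TD_\mu F(r,\mu_r,x(r))\dd r\,\Big|\,\cF_s\Big].
\end{equation}
It is bounded by $M=\Lambda(1+T)$. We call $\delta=J(t,\xi;u)-V(t,\mu)$ the \emph{defect} of $u$.

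\begin{lemma}\label{basic}
There is $C_0$, depending only on $\Lambda$ and $T$, with the following properties.

{\rm(i)} $\E\int_t^T|u+p|^2\dd s\le C_0\delta$. The infimum defining $V$ may be restricted to $|u|\le M$.

{\rm(ii)} The map $\xi\mapsto V(t,\mathcal L_\xi)-C_0\E|\xi|^2$ is concave.

{\rm(iii)} There are $\cF^0_s$-measurable variables $\delta(s)\ge0$, with $\E\delta(s)\le\delta$, such that for all continuous vector fields $v$ and all $\lambda\in\R$,
\begin{equation}\label{super}
V(s,(\mathrm{id}+\lambda v)_\#\mu_s)\le V(s,\mu_s)+\delta(s)+\lambda\,\E^1[v(x(s))\cdot p(s)]+C_0\lambda^2\|v\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{pf}
The state is affine in $(\xi,u)$. Hence $J$ is differentiable on the product of the two $L^2$ spaces, with gradient $(p(t),u+p)$, and this gradient is Lipschitz with a constant depending only on $\Lambda$ and $T$. This gives (ii). One step of gradient descent gives the inequality in (i). It follows that the bounded control $-p$ has defect at most $C\delta$.

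For (iii), let $\delta(s)$ be the conditional cost on $[s,T]$ given $\cF_s^0$, minus $V(s,\mu_s)$. By dynamic programming, $\delta(s)\ge0$ and $\E\delta(s)\le\delta$. Applying the same continuation of $u$ from $x(s)+\lambda v(x(s))$ gives \eqref{super}.
\end{pf}

From now on all controls satisfy $|u|\le M$. Minimizing sequences are asymptotic in $L^2$ to such controls, so no optimal law is lost.

For $\phi(\lambda)=V(t,(\mathrm{id}+\lambda v)_\#\mu)$, define the jumps
\[
j(t,\mu;v)=\phi'(0-)-\phi'(0+),\qquad j(t,\mu)=\sup\{j(t,\mu;v):\|v\|_\infty+\mathrm{Lip}(v)\le1\}.
\]
By (ii), $j(t,\mu;\cdot)$ is a seminorm. It is bounded by $2M\|v\|_\infty$, and it vanishes if $V(t,\cdot)$ is differentiable at $\mu$.

\begin{lemma}\label{two}
If $j(t,\mu;\nabla\psi)>0$ for some $\psi\in C^2(\T^d)$, then there are two distinct optimal laws from $(t,\mu)$.
\end{lemma}

\begin{pf}
Let $v=\nabla\psi$ and $\lambda_n\downarrow0$. Let $u_n$ have defect at most $\lambda_n^2$ from $\xi+\lambda_nv(\xi)$. Then $(u_n)$ is minimizing from $\xi$. If $p_n$ is its adjoint from $\xi$, expanding $J$ gives
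\[
\phi(\lambda_n)\ge\phi(0)+\lambda_n\E[v(\xi)\cdot p_n(t)]-C\lambda_n^2 .
\]
Thus $\limsup\E[v(\xi)\cdot p_n(t)]\le\phi'(0+)$. Using $-\lambda_n$, we get another minimizing sequence for which the lower limit is at least $\phi'(0-)$.

Let $x^0$ be the uncontrolled state. By \eqref{adj} and Lemma \ref{basic}(i), both sequences satisfy
\[
\E\int\psi\dd\mu^n_s=\E\psi(x^0(s))-(s-t)\E[v(\xi)\cdot p_n(t)]+O\big((s-t)^{3/2}\big)+o_n(1),
\]
where the $O$ term is uniform in $n$. For $s$ close to $t$, the limits of the left side differ.
\end{pf}

\subsection{The corrector}

For a function $K(t,x,\mu)$ and a random vector $v$, evaluated along a state $x$, set
\[
\cA K=\frac{\sigma^2}2\Big(\Delta_xK+\int\mathrm{div}_{\tilde x}D_\mu K(\tilde x)\,\mu(\mathrm d\tilde x)\Big),\qquad
\nabla K\cdot v=D_xK\,v+\tilde\E^1[D_\mu K(\tilde x)\tilde v].
\]
Here $(\tilde x,\tilde v)$ is a copy of $(x,v)$ with the same common noise. When $v$ is a field, it is evaluated along the state. The operator $\Delta_\cZ$ acts on $K$ by translating $x$ and $\mu$ together. By It\^o's formula \cite{CD}, the drift of $K(s,x(s),\mu_s)$ is
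\[
\mathcal LK+\nabla K\cdot u,\qquad\text{where }\mathcal L=\partial_t+\cA+\tfrac12\sigma_0^2\Delta_\cZ .
\]
For $\sigma_0\ge1$, define
\[
\chi(t,\mu)=\E\Big[(G-\bar G)(\tau_{\sigma_0W^0(T-t)}\mu)+\int_t^T(F-\bar F)(r,\tau_{\sigma_0W^0(r-t)}\mu)\dd r\Big].
\]
It solves $\partial_t\chi+\frac12\sigma_0^2\Delta_\cZ\chi+F-\bar F=0$, with $\chi(T,\cdot)=G-\bar G$.

\begin{lemma}\label{avg}
Assume {\rm(A1)} and set $q(t)=e^{-2\pi^2\sigma_0^2(T-t)}+\sigma_0^{-2}$. Then $\chi$ and each of its derivatives in $\mu$ and the spatial variables are bounded by $Cq(t)$. Moreover $|V-\bar V|\le Cq(t)$. The constants do not depend on $\sigma_0\geq1$.
\end{lemma}

\begin{pf}
The law of $\sigma_0W^0(r)$ on $\T^k$ is within $Ce^{-2\pi^2\sigma_0^2r}$ of the uniform law in total variation. The functions $F-\bar F$, $G-\bar G$ and their derivatives have zero average under translations. This proves the first claim.

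By It\^o's formula, the costs of one control for the data $(F,G)$ and $(\bar F,\bar G)$ differ by
\[
\chi(t,\mu)+\E\int_t^T(\cA\chi+\nabla\chi\cdot u)\dd s .
\]
Since $\int_0^Tq\le C\sigma_0^{-2}$, the second claim follows.
\end{pf}

\subsection{The optimal feedback}

\begin{theorem}\label{restore}
Assume that {\rm(A1)} and {\rm(A2)} hold. There are $\sigma_*$ and $C$ such that the following holds for $\sigma_0\ge\sigma_*$. The function $V(t,\cdot)$ is differentiable, and $U=D_\mu V$ has a continuous version, bounded by $M$, with
\begin{equation}\label{lip}
|U(t,x,\mu)-U(t,x',\mu')|\le C\big(|x-x'|+W_1(\mu,\mu')\big).
\end{equation}
From every initial condition, Problem (MF) has a unique optimal control, namely $u(s)=-U(s,x(s),\mu_s)$. Every minimizing sequence converges to it in $L^2$.
\end{theorem}

\begin{pf}
Set $\varepsilon=\sigma_0^{-2}$, $K=D_\mu\chi$ and $\hat U=\bar U+K$. Since $\Delta_\cZ\bar U=0$, differentiating the equation of $\bar V$ gives $\mathcal L\bar U-\nabla\bar U\cdot\bar U+D_\mu\bar F=0$. Therefore $\hat U(T)=D_\mu G$ and
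\[
\mathcal L\hat U-\nabla\hat U\cdot\hat U+D_\mu F=\mathcal E:=\cA K-\nabla\bar U\cdot K-\nabla K\cdot\hat U .
\]
By (A2) and Lemma \ref{avg}, the functions $\hat U$, $D_x\hat U$ and $D_\mu\hat U$ are bounded and Lipschitz in the spatial variables and $\mu$, uniformly in $\sigma_0\ge1$. The size and the Lipschitz constant of $\mathcal E(t)$ are at most $Cq(t)$.

For a control $u$, put $e=u+p$ and $y(s)=p(s)-\hat U(s,x(s),\mu_s)$. Then $u=-\hat U-y+e$, and It\^o's formula gives
\[
y(s)=\E\Big[\int_s^T\big(\mathcal E+\nabla\hat U\cdot(e-y)\big)\dd r\,\Big|\,\cF_s\Big].
\]
This equation is linear in $y$ with bounded coefficients. Write $y=y^0+y^1$, where $y^0$ solves it with the term in $e$ removed. By Gronwall's inequality,
\[
|y^0|\le C\varepsilon,\qquad \sup_s\E|y^1(s)|\le C\|e\|_1,\qquad\text{where }\|e\|_1=\E\int_t^T|e|\dd s .
\]

Take a second control $u'$, starting from $\xi'$. Set $d_x=\E|x-x'|$ and $d_y=\E|y^0-y'^0|$. Using $W_1(\mu_s,\mu'_s)\le\E^1|x(s)-x'(s)|$ and $|y^0|\le C\varepsilon$, we obtain
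\begin{align*}
d_y(s)&\le C\int_s^T\big((q+\varepsilon)d_x+d_y\big)\dd r,\\
d_x(s)&\le\E|\xi-\xi'|+C\int_t^s(d_x+d_y)\dd r+C(\|e\|_1+\|e'\|_1).
\end{align*}
The first line gives $\sup d_y\le C\varepsilon\sup d_x$. For small $\varepsilon$, the second then yields
\begin{equation}\label{stab}
\sup_s(d_x+d_y)+\|u-u'\|_1\le C\big(\E|\xi-\xi'|+\|e\|_1+\|e'\|_1\big).
\end{equation}
By Lemma \ref{basic}(i), minimizing sequences are Cauchy in $L^1$. They are bounded, so they converge in $L^2$. Hence an optimal control exists and is unique.

Now let $u$ and $u'$ be optimal, so that $e=e'=0$. Repeat the two estimates with $\E[\,\cdot\,|\cF_t]$ in place of $\E$. As $\cF_t$ is independent of $W^0$, the terms involving $\E^1$ are controlled by \eqref{stab}. We get
\begin{equation}\label{pt}
|p(t)-p'(t)|\le C\big(|\xi-\xi'|+\E|\xi-\xi'|\big)\quad\text{a.s.}
\end{equation}
Using $u$ from $\xi'$ and $u'$ from $\xi$ shows that $\xi\mapsto V(t,\mathcal L_\xi)$ is differentiable, with gradient $p(t)$. By Lions' structure theorem \cite{CD}, $p(t)=U(t,\xi,\mu)$ for some function $U$.

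Apply \eqref{pt} to an optimal coupling of $\mu$ and $\mu'$ mixed with a small multiple of $\mu\otimes\mu'$. This proves \eqref{lip} for $\mu\otimes\mu'$-a.e.\ $(x,x')$. Laws with full support are dense, so $U$ has a version satisfying \eqref{lip} everywhere. If $t_n\to t$, every uniform limit of $U(t_n,\cdot,\cdot)$ is the derivative of $V(t,\cdot)$. Thus $U$ is continuous by the Arzel\`a--Ascoli theorem. Finally, the continuation of an optimal control is optimal, so $u(s)=-p(s)=-U(s,x(s),\mu_s)$.
\end{pf}

Assumption (A2) holds trivially when $\bar F$ and $\bar G$ are constant, however large $F$ and $G$ are. It also holds when $k=d$, $\sigma>0$, and $\bar F$, $\bar G$ are time independent and convex for linear interpolation. This follows from the regularity theorem for the second order master equation in \cite{CDLL}, after truncating the Hamiltonian outside a large ball.

\begin{example}\rm
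Let $F=0$ and $G(\mu)=-L\,\mathrm{Re}\,\big(\int e^{2\pi ix_1}\dd\mu\big)^2$. Take $\sigma_0=0$ and start from the uniform law. For large $L$ the value is negative, so some optimal flow has $\int e^{2\pi ix_1}\dd\mu_T\neq0$. Its translate by $\frac12$ in the first coordinate is a second optimal flow. On the other hand $\bar G=0$, so for large $\sigma_0$ the optimal control is unique from every initial law.
\end{example}

\section{Shocks of the Hamilton-Jacobi equation}

\subsection{A sliding argument}

Fix a shock as in Definition \ref{shock}, and put
\[
h=V^1-V^2,\qquad w=D_\mu h,\qquad m=\tfrac12(D_\mu V^1+D_\mu V^2).
\]
Let $\gamma=\int|w(t_0,\mu_0,x)|^2\mu_0(\mathrm dx)>0$ and $\kappa=\gamma/100$. Subtracting the equations of $V^1$ and $V^2$ shows that, along a controlled flow in $O$ without common noise,
\begin{equation}\label{chain}
\frac{\mathrm d}{\mathrm ds}h(s,\mu_s)=\E^1[w\cdot(u+m)].
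\end{equation}
We treat two cases together.
\begin{itemize}
\item[(I)] The shock is invariant. We set $\cK_0=\{\tau_z\mu_0:z\in\cZ\}$.
\item[(II)] The map $\cZ\ni z\mapsto h(t_0,\tau_z\mu_0)$ has a strict local extremum at $0$. Exchanging $V^1$ and $V^2$ if needed, we take it to be a minimum. We set $\cK_0=\{\mu_0\}$.
\end{itemize}
The sets $\cK=\{t_0\}\times\cK_0$ and $O_\eta=\{(s,\mu):|s-t_0|+W_1(\mu,\cK_0)\le\eta\}$ are compact. We enlarge $M$ so that it also bounds $D_\mu V^1$ and $D_\mu V^2$ near $\cK$. The next lemma is proved in the Appendix.

\begin{lemma}\label{barrier}
In cases {\rm(I)} and {\rm(II)} there is a continuous function $B$, defined near $\cK$, such that the following holds for all small $\eta$.

{\rm(i)} $B\le h$ on $O_\eta$, $B=0$ on $\cK$, and $B<0$ on $(O_\eta\cap\{h\le0\})\setminus\cK$.

{\rm(ii)} Let $\sigma_0\ge0$ and $|u|\le M$. Almost surely, $B(s,\mu_s)$ is Lipschitz in $s$ on every interval on which $(s,\mu_s)\in O_\eta$. On such an interval,
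\[
\frac{\mathrm d}{\mathrm ds}B(s,\mu_s)\ge\E^1[w\cdot(u+m)]-\kappa\quad\text{a.e.}
\]
\end{lemma}

\begin{proposition}\label{slide}
Assume {\rm(I)} or {\rm(II)}. For every $\Lambda$ and every neighborhood of $\cK$, there is $\varepsilon>0$ with the following property. Let $V$ be the value function for any costs satisfying {\rm(A1)} with the bound $\Lambda$. Let $\sigma_0\ge0$ be arbitrary in case {\rm(I)}, and $\sigma_0\le\varepsilon$ in case {\rm(II)}. If
\[
|V-\min(V^1,V^2)|\le\varepsilon\quad\text{on }O,
\]
then the neighborhood contains a point $(t,\mu)$ with $j(t,\mu;w(t,\mu,\cdot))\ge\kappa$. At this point $V$ is not differentiable, and there are two distinct optimal laws.
\end{proposition}

\begin{pf}
The last sentence follows from Lemma \ref{two}, because $w(t,\mu,\cdot)$ is a gradient.

Fix $\eta$ so small that Lemma \ref{barrier} applies, that $O_{2\eta}$ lies in $O$, in $\{s<T\}$ and in the given neighborhood, and that $|\int|w|^2\dd\mu-\gamma|\le\kappa$ on $O_\eta$. We shall choose a time $\ell$, then a level $\theta$, then $\varepsilon$, all independently of $V$. Suppose, for a contradiction, that
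\begin{equation}\label{contra}
j(P;w(P,\cdot))<\kappa\qquad\text{for all }P=(s,\mu)\in O_\eta .
\end{equation}

\emph{Step 1. The drift of $h$ is almost a continuous function of the state.}
Let $\phi_P(\lambda)=V(s,(\mathrm{id}+\lambda w(P,\cdot))_\#\mu)$ and $C_1=C_0\sup_{O_\eta}|w|^2$. For $\rho>0$, define the continuous functions
\[
a^\pm_\rho(P)=\int w\cdot m\dd\mu-\frac{\phi_P(\pm\rho)-\phi_P(0)}{\pm\rho}\pm C_1\rho .
\]
The function $\phi_P-C_1\lambda^2$ is concave. So as $\rho\downarrow0$, $a^+_\rho$ decreases to a limit $a^+$ and $a^-_\rho$ increases to a limit $a^-$. These limits satisfy $a^+-a^-=j(P;w(P,\cdot))$. By \eqref{contra} and compactness, there is $\rho$, depending on $V$, such that $a_\rho^+-a_\rho^-<\kappa$ on $O_\eta$. Put $a=a^+_\rho$. Then $a$ is continuous and $a^+\le a\le a^++\kappa$.

For a control $u$ with adjoint $p$, set
\[
b(s)=\E^1[w\cdot(m-p(s))],
\]
where $w$ and $m$ are evaluated at $(s,\mu_s,x(s))$. Inequality \eqref{super} with $\lambda=\pm\rho$ shows that, when $(s,\mu_s)\in O_\eta$,
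\begin{equation}\label{ba}
a(s,\mu_s)-\kappa-\delta(s)/\rho\le b(s)\le a(s,\mu_s)+\delta(s)/\rho .
\end{equation}

\emph{Step 2. The process $b$ is almost a martingale.}
Start a control from $(t,\mu)\in O_{\eta/2}$. Let $\Gamma$ be the event that $(s,\mu_s)\in O_\eta$ for all $s\in[t,t+\ell]$. After subtracting the common noise, the state moves by at most $M\ell+\sigma\sqrt{d\ell}$ in $L^2(\Omega^1)$. In case (I), the common noise changes neither the distance to $\cK_0$ nor the values of $w$ and $m$ along the state. In case (II), it is small in probability when $\varepsilon$ is small.

By \eqref{adj}, $|p(t)-\E[p(t+\ell)|\cF_t]|\le\Lambda\ell$. Also, $w$ and $m$ are uniformly continuous on $O_\eta\times\T^d$. We can therefore fix $\ell>0$ such that, for all small $\varepsilon$ and all controls,
\begin{equation}\label{mart}
\big|\E[b(t+\ell)\mathbf 1_\Gamma]-b(t)\big|\le\kappa,\qquad \gamma\,\mathbb P(\Gamma^c)\le\kappa .
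\end{equation}

\emph{Step 3. The point of contact.}
By Lemma \ref{barrier}(i) and compactness, we can fix $\theta\in(0,\gamma\ell/20)$ such that
\[
O_\eta\cap\{B\ge-\theta\}\cap\{h\le\theta\}\subset O_{\eta/4}.
\]
Pushing $\mu_0$ slightly along $-w$ gives a point $P_0\in O_\eta$ with $h(P_0)<0$ and $B(P_0)>-\theta$.

Near the compact set $O_\eta\cap\{h\ge\theta\}$, $V$ is within $\varepsilon$ of $V^2$. Moreover $\int w\cdot(m-D_\mu V^2)\dd\mu=\frac12\int|w|^2\dd\mu$. On this set we thus have, for small $\rho_0$,
\[
a^\pm_{\rho_0}=\frac12\int|w|^2\dd\mu+o_{\rho_0}(1)+O(\varepsilon/\rho_0),
\]
uniformly in $V$. At $P_0$ the same holds with $V^1$ in place of $V^2$, and the leading term changes sign. Recall that $a^-_{\rho_0}\le a^+\le a^+_{\rho_0}$. Choosing first $\rho_0$ and then $\varepsilon$ small, we obtain
\begin{equation}\label{pure}
a\ge\gamma/2-2\kappa\quad\text{on }O_\eta\cap\{h\ge\theta\},\qquad a(P_0)\le0 .
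\end{equation}

Let $P_*$ maximize $B$ on the compact set
\[
A=\{P\in O_\eta:a(P)\le\gamma/4\}.
\]
By \eqref{pure}, $P_0\in A$ and $h<\theta$ on $A$. Hence $B(P_*)>-\theta$ and $P_*\in O_{\eta/4}$.

The point $P_*$ is not a local maximum of $B$. To see this, start from $P_*$ with no common noise and the time independent control $u=-D_\mu V^2(P_*,\xi)$. By Lemma \ref{barrier}(ii), $B$ increases strictly for a short time. Since $a$ is continuous, we can choose $P=(t,\mu)\in O_{\eta/2}$ with
\begin{equation}\label{start}
B(P)>B(P_*),\qquad a(P)\le\gamma/4+\kappa .
\end{equation}

\emph{Step 4. Trajectories from $P$ do not change phase.}
Take a control from $P$ with defect $\delta$, and set
\[
e(s)=\delta(s)/\rho+\sup_{O_\eta}|w|\;\E^1|u(s)+p(s)|.
\]
By Lemma \ref{basic}, $\E\int_t^{t+\ell}e\dd s\to0$ as $\delta\to0$. So the event
\[
\Gamma'=\Gamma\cap\Big\{\int_t^{t+\ell}e\dd s<\min\big(B(P)-B(P_*),\theta\big)\Big\}
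\]
satisfies $\mathbb P(\Gamma\setminus\Gamma')\to0$.

Work on $\Gamma'$. As long as $B(s,\mu_s)>B(P_*)$, the state lies outside $A$, so $a(s,\mu_s)>\gamma/4$. Lemma \ref{barrier}(ii) and \eqref{ba} then give
\[
\frac{\mathrm d}{\mathrm ds}B(s,\mu_s)\ge\frac\gamma4-2\kappa-e(s).
\]
By the definition of $\Gamma'$, the function $B(s,\mu_s)$ never returns to the level $B(P_*)$. The inequality therefore holds on all of $[t,t+\ell]$, and
\[
h(t+\ell,\mu_{t+\ell})\ge B(t+\ell,\mu_{t+\ell})\ge(\gamma/4-2\kappa)\ell-2\theta\ge\theta .
\]
By \eqref{pure} and \eqref{ba}, on $\Gamma'$ we have $b(t+\ell)\ge\gamma/2-3\kappa-\delta(t+\ell)/\rho$. Since $b$ is bounded on $\Gamma$, \eqref{mart} gives
\[
b(t)\ge\gamma/2-5\kappa-o(1)\qquad\text{as }\delta\to0 .
\]
But \eqref{ba} and \eqref{start} give $b(t)\le\gamma/4+\kappa+o(1)$. This contradicts $\gamma=100\kappa$.
\end{pf}

\subsection{Large common noise}

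\begin{theorem}\label{large}
Assume that {\rm(A1)} holds and that $\bar V$ has an invariant shock at $(t_0,\mu_0)$. For every sufficiently large $\sigma_0$, there is an initial condition $(t,\mu)$ at which $V$ is not differentiable and from which there are two distinct optimal laws. As $\sigma_0\to\infty$, these points can be chosen to approach $\{t_0\}\times\{\tau_z\mu_0:z\in\cZ\}$, with $j(t,\mu)$ bounded below.
\end{theorem}

\begin{pf}
Shrink $O$ so that it stays away from $t=T$. By Lemma \ref{avg}, $V\to\bar V$ uniformly on $O$. Apply Proposition \ref{slide} in case (I). The fields $w(t,\mu,\cdot)$ are uniformly Lipschitz near $\cK$, which gives the lower bound on $j(t,\mu)$.
\end{pf}

The following example provides shocks for every $d$, $k$, $T$ and $\sigma\ge0$.

\begin{example}\label{exshock}\rm
Let $\Psi:\cP\to\R$ be smooth, and put $\Psi_t(\mu)=\Psi\big(\mu*\mathcal N(0,\sigma^2(T-t)I)\big)$. Then $\partial_t\Psi_t+\cA\Psi_t=0$. Choose $(t_0,\mu_0)$ with $t_0<T$ and $D_\mu\Psi_{t_0}\neq0$ in $L^2(\mu_0)$. Set $c=\Psi_{t_0}(\mu_0)$ and
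\[
F(t,\mu)=\frac12\int|D_\mu\Psi_t|^2\dd\mu,\qquad G(\mu)=-g(\Psi(\mu)-c).
\]
Here $g$ is smooth, $g(y)\le|y|$ for all $y$, and $g(y)=|y|$ for $|y|\ge\theta$. Both functions $\pm(\Psi_t-c)$ solve the noise-free equation.

When $\sigma_0=0$, we have $\frac{\mathrm d}{\mathrm ds}\Psi_s(\mu_s)=\E^1[D_\mu\Psi_s\cdot u]$. The running cost is therefore at least $|\Psi(\mu_T)-\Psi_t(\mu)|$, and the value is at least $-|\Psi_t(\mu)-c|$.

Now use the feedback $u=\pm D_\mu\Psi_s$, with the sign of $\Psi_t(\mu)-c$. It increases $|\Psi_s(\mu_s)-c|$ by exactly the running cost. If $\theta$ is small, this increase exceeds $\theta$ from all points near $(t_0,\mu_0)$. The value therefore equals $-|\Psi_t(\mu)-c|$ near $(t_0,\mu_0)$, and it has a shock there.

For an invariant shock, take $\Psi(\mu)=|\int e^{2\pi ix_1}\dd\mu|^2$, and any $\mu_0$ with a positive density and $\Psi(\mu_0)\ne0$.
\end{example}

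\begin{theorem}\label{open}
Fix $d$, $k$, $T$ and $\sigma\ge0$. Give the costs satisfying {\rm(A1)} the topology of uniform convergence of $F$, $G$ and their derivatives $D_\mu$, $D_xD_\mu$ and $D^2_\mu$. There is a non-empty open set of costs with the following property. For every $\sigma_0\ge0$, there is an initial condition at which $V$ is not differentiable and from which there are two distinct optimal laws.
\end{theorem}

\begin{pf}
Take the translation invariant costs of Example \ref{exshock}. Their value function does not depend on $\sigma_0$. Changing $F$ and $G$ by at most $\varepsilon/(1+T)$ changes it by at most $\varepsilon$, for every $\sigma_0$. The bound $\Lambda$ is locally uniform. Apply Proposition \ref{slide} in case (I).
\end{pf}

\subsection{Small common noise}

\begin{lemma}\label{dir}
Assume {\rm(A1)} and $\sigma_0>0$. Then $j(t,\mu;z)=0$ for all $t<T$, $\mu\in\cP$ and constant fields $z\in\cZ$.
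\end{lemma}

\begin{pf}
Let $\ell>0$ be small. We use two comparisons. First, $V(t+\ell,\nu)\le V(t,\nu)+C\ell$ for every $\nu$. This follows by shifting a control in time, because $\partial_tF$ is bounded and $\E G(\mu_s)$ is Lipschitz in $s$. Second,
\[
V\big(t,\nu*\mathcal N(0,\sigma^2\ell I)\big)\le V(t,\nu)+C\ell .
\]
This follows by adding an independent centered variable to $\xi$ and keeping the same control, since the first order term in $J$ vanishes.

Dynamic programming with $u=0$ on $[t,t+\ell]$ now gives
\[
V(t,\mu)\le\E V(t,\tau_{\sigma_0W^0(\ell)}\mu)+C\ell .
\]
If the semiconcave function $\cZ\ni z\mapsto V(t,\tau_z\mu)$ had two supergradients at $0$, the right side would be at most $V(t,\mu)-c\sqrt\ell+C\ell$ with $c>0$. This is impossible for small $\ell$.
\end{pf}

\begin{theorem}\label{small}
Assume that {\rm(A1)} holds and that the value function for $\sigma_0=0$ has a shock at $(t_0,\mu_0)$. Let $\zeta$ be the orthogonal projection onto $\cZ$ of $\int(D_\mu V^1-D_\mu V^2)\dd\mu_0$ at this point.

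{\rm(i)} If $\zeta\ne0$, then $j(t,\mu)\to0$ as $\sigma_0\downarrow0$ and $(t,\mu)\to(t_0,\mu_0)$.

{\rm(ii)} Suppose that $\cZ\ni z\mapsto(V^1-V^2)(t_0,\tau_z\mu_0)$ has a strict local extremum at $0$, which forces $\zeta=0$. Then there is $c>0$ such that, for all small $\sigma_0$, some $(t,\mu)$ has $j(t,\mu)\ge c$ and two distinct optimal laws. These points can be chosen to converge to $(t_0,\mu_0)$ as $\sigma_0\downarrow0$.
\end{theorem}

\begin{pf}
Let $V^0$ be the value function for $\sigma_0=0$. The costs are Lipschitz, so $|V-V^0|\le C\sigma_0$. Part (ii) is then Proposition \ref{slide} in case (II).

For (i), fix a continuous field $v$. Choose $\alpha\in\R$ so that $v'=v-\alpha\zeta$ is orthogonal to $w(t_0,\mu_0,\cdot)$ in $L^2(\mu_0)$. Let $\phi(\lambda)=V(t,(\mathrm{id}+\lambda v')_\#\mu)$. By Lemma \ref{dir} and semiconcavity,
\[
j(t,\mu;v)=j(t,\mu;v')\le\frac{2\phi(0)-\phi(\rho)-\phi(-\rho)}\rho+2C_0\rho\|v'\|_\infty^2 .
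\]
For fixed $\rho$, the right side converges to the same expression for $V^0$ at $(t_0,\mu_0)$. That expression tends to $0$ with $\rho$, because $V^1$ and $V^2$ have the same derivative along $v'$. The convergence is uniform over $\|v\|_\infty+\mathrm{Lip}(v)\le1$, since this set is compact in the uniform norm.
\end{pf}

For a scalar common noise, Theorem \ref{small} covers every shock at which the first or the second derivative of $z\mapsto h(t_0,\tau_z\mu_0)$ is non-zero. Both alternatives can occur on one shock. Take $k=1$, $\Psi(\mu)=\int\cos(2\pi x_1)\dd\mu$ and $c\ne0$ in Example \ref{exshock}. Then (i) applies where $\int\sin(2\pi x_1)\dd\mu_0\ne0$, and (ii) applies where this integral vanishes.

\section{Convergence}

\begin{theorem}\label{rate}
Assume that {\rm(A1)} and {\rm(A2)} hold and that $\sigma_0\ge\sigma_*$. Then
\[
\Big|V^N(t,X)-V\Big(t,\frac1N\sum_i\delta_{x_i}\Big)\Big|\le\frac CN\qquad\text{for all }t\text{ and }X=(x_1,\dots,x_N),
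\]
and the feedback $u_i=-U(s,x_i(s),\mu^N_s)$ is $C/N$-optimal for Problem (LP). The constant does not depend on $N$ or $\sigma_0$.
\end{theorem}

\begin{pf}
As in Lemma \ref{basic}, we may restrict Problem (LP) to $|u_i|\le M$. For a time step $\ell$, set
\[
S(s,\mu)=\E V\big(s+\ell,\tau_{\sigma_0W^0(\ell)}\mu*\mathcal N(0,\sigma^2\ell I)\big).
\]
The field $U$ is uniformly continuous. For a bounded control starting from $(s,\mu)$, expanding around the uncontrolled state gives
\begin{equation}\label{onestep}
\E V(s+\ell,\mu_{s+\ell})=S(s,\mu)+\E\int_s^{s+\ell}U(s,\xi,\mu)\cdot u(r)\dd r+o(\ell).
\end{equation}
By dynamic programming it follows that, uniformly in $(s,\mu)$,
\begin{equation}\label{disc}
V(s,\mu)=S(s,\mu)+\ell\Big(F(s,\mu)-\frac12\int|U|^2\dd\mu\Big)+o(\ell).
\end{equation}

The analogue of \eqref{onestep} holds for the particles, with one change. In $S(s,\mu^N_s)$, each Gaussian law $\mathcal N(x_i,\sigma^2\ell I)$ is replaced by a Dirac mass at a sample from it. To estimate the effect, condition on $W^0$ and make these replacements one at a time.

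Let $\nu$ have mass $1-1/N$, and put $\mu=\nu+\delta_x/N$. Omitting the time variable, \eqref{lip} shows that every square integrable random vector $\beta$ satisfies
\[
V\Big(\nu+\frac1N\mathcal L_{x+\beta}\Big)-V(\mu)=\frac1N\int_0^1\E[U(x+\lambda\beta,\mu)\cdot\beta]\dd\lambda+O\Big(\frac{\E|\beta|^2}{N^2}\Big).
\]
Apply this once with $\beta\sim\mathcal N(0,\sigma^2\ell I)$. Apply it again with deterministic $\beta$, and average over the same Gaussian law. The main terms agree, so one replacement changes the expectation by $O(\ell/N^2)$. All $N$ replacements change it by $O(\ell/N)$.

Combine this with \eqref{disc}, sum over the time steps and let $\ell\to0$. We obtain
\[
J^N(t,X;u)=V(t,\mu^N_t)+\frac1{2N}\sum_i\E\int_t^T\big|u_i(s)+U(s,x_i(s),\mu^N_s)\big|^2\dd s+O(1/N),
\]
where the last term is uniform in $u$ and $\sigma_0$. The stated feedback is bounded and Lipschitz, hence admissible, and it makes the middle term vanish. Both claims follow.
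\end{pf}

\section*{Appendix}

\begin{pf}[Proof of Lemma \ref{barrier}.]
In case (I), let $Z_0=\T^k$. In case (II), let $Z_0$ be a closed ball of $\cZ$ around $0$, of radius $r$. We take $r$ so small that $(t_0,\tau_z\mu_0)$ lies in the interior of $O$ and $h(t_0,\tau_z\mu_0)>0$ for $0<|z|\le r$. In terms of Fourier coefficients, set
\[
\|\nu\|_*^2=\sum_{n\in\mathbb Z^d}(1+|n|)^{-d-5}|\hat\nu(n)|^2,
\]
so that $\|\mu-\mu'\|_*\le CW_1(\mu,\mu')$. Define
\[
B(s,\mu)=\min_{z\in Z_0}h(s,\tau_z\mu)-\min_{z\in Z_0}\|\tau_z\mu-\mu_0\|_*^2-(s-t_0)^2 .
\]

Clearly $B\le h$, and $B=0$ on $\cK$. If $h\le0$ and $B=0$ at $(s,\mu)$, then $s=t_0$ and $\mu=\tau_z\mu_0$ for some $z\in Z_0$. In case (II), the inequality $h\le0$ then forces $z=0$. This proves (i).

In case (I), both minima are translation invariant. In case (II), at $(t_0,\mu_0)$ each of them is attained only at $z=0$. So at points of $O_{2\eta}$ all minimizers are uniformly small as $\eta\to0$. In particular they lie well inside $Z_0$, and both minima are unchanged by small translations of $\mu$ in $\cZ$.

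Fix $\omega^0$ and a time $s_0$ at which the flow is in $O_\eta$. Let $\nu_s$ be the law under $\mathbb P^1$ of $x(s)-\sigma_0(W^0(s)-W^0(s_0))$. In both cases,
\[
B(s,\mu_s)=B(s,\nu_s)\qquad\text{for $s$ near $s_0$}.
\]
The flow $\nu_s$ is a controlled flow without common noise. By \eqref{chain}, the functions $s\mapsto h(s,\tau_z\nu_s)$ are Lipschitz, uniformly in $z$. Since $|\frac{\mathrm d}{\mathrm ds}\hat\nu_s(n)|\le C(1+|n|)^2$, we also have
\[
\Big|\frac{\mathrm d}{\mathrm ds}\|\tau_z\nu_s-\mu_0\|_*^2\Big|\le C\|\tau_z\nu_s-\mu_0\|_* .
\]
Hence both minima are Lipschitz in $s$, with a constant independent of $s_0$.

Now let $s_0$ be a Lebesgue point of $s\mapsto u(s,\omega^0,\cdot)\in L^2(\Omega^1)$ at which both minima are differentiable. The derivative of each minimum equals that of a function attaining it. For the first minimum, this derivative is the right side of \eqref{chain} with the state translated by a minimizer $z$. It equals $\E^1[w\cdot(u+m)]$ in case (I). In case (II), it differs from that quantity by at most $\kappa/2$ when $\eta$ is small, because $z$ is small and $|u|\le M$. The derivatives of the other two terms of $B$ are $O(\eta)$. This proves (ii).
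\end{pf}

\end{document}
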